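# A Short Proof of the Efficiency of Adversarial Imitation Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization-based adversarial imitation learning (OPT-AIL), due to Xu, Zhang, Chen, Sun and Yu, learns a near-expert policy from polynomially many demonstrations and interactions under general function approximation. Most of its published proof is spent controlling Bellman errors uniformly over a changing reward. We give a short, self-contained proof that avoids this work. Under Bellman completeness the reward cancels from the excess regression loss, so one reward-free supremum controls every Bellman error in the analysis. One elementary exponential-moment lemma then supplies all the concentration that is needed. We recover the original guarantee, with two misprinted parameters read as in the original proof, and we show that both corrections are necessary. With a different regularization coefficient, the same argument removes a factor of the horizon from the leading term of the interaction complexity.

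## 1 Introduction

In many sequential decision-making problems it is easier to demonstrate good behavior than to write down a reward for it. Imitation learning (IL) turns such demonstrations into a policy. Behavioral cloning does so by supervised learning. Adversarial imitation learning (AIL) alternates between finding a reward that separates the expert from the learner and improving the learner under that reward.

The theory of online AIL counts two resources: expert trajectories (*expert sample complexity*) and trajectories collected by the learner (*interaction complexity*). Following results for tabular and linear models [3, 4, 5], Xu et al. [1] introduced OPT-AIL and bounded both quantities under general function approximation.

Their algorithm is simple, but its analysis is long. The learned reward depends on the data, and so do its Bellman operator and its optimal Q-value function. The proof in [1] handles this with two separate martingale analyses, one for the optimal Q-value function and one for the learned one [1, Lemmas 4 and 5]. Each is made uniform over a joint cover of rewards and Q-value functions. The first also needs a perturbation bound for optimal Q-values as the reward varies [1, Lemma 7].

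**Table 1.** Comparison of the two analyses. The horizon is $H$, the accuracy is $\varepsilon$, and $d$ is the generalized eluder coefficient. The per-step covering numbers are $n_{\mathcal R}$ and $n_{\mathcal Q}$. The confidence level is held constant.

| | Xu et al. [1] | This paper |
|---|---|---|
| Concentration tools | Hoeffding, Azuma, Freedman (quoted) | Lemma 4 (proved) |
| Martingale analyses of the Bellman error | two | one |
| Reward in the policy analysis | cover and perturbation bound | cancels |
| Union bound over iterations and steps | yes | no |
| Expert sample complexity | $\widetilde{\mathcal O}(H^2\log(n_{\mathcal R})/\varepsilon^2)$ | $\mathcal O(H^2\log(2n_{\mathcal R})/\varepsilon^2)$ |
| Interaction complexity | $\widetilde{\mathcal O}((H^4d\log(n_{\mathcal Q}n_{\mathcal R})+H^2)/\varepsilon^2)$ | $\mathcal O((H^3d\log(2n_{\mathcal Q})+H^2)/\varepsilon^2)$ |

**Contribution.** We prove the main theorem of [1] for the same algorithm, with no additional assumptions.

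First, we show that the changing reward causes no statistical difficulty in the policy analysis. A Bellman residual is a difference of two members of the Q-value class, and the regression noise does not involve the reward. This gives one deterministic inequality (Lemma 1) that handles the optimal and the learned Q-value functions together.

Second, the final bound involves only averages of deviations over iterations and steps. One lemma (Lemma 4) controls these averages directly, for both the Bellman errors and the reward errors. No result of [1] is used, and no concentration inequality other than Markov's is quoted.

## 2 Related Works

**Adversarial Imitation Learning.** The closest work is [1]. We take from it the algorithm, the assumptions, the split into reward error and policy error, and the further split of the reward error into regret and sampling errors. Its journal version [2] reports the same complexities for this algorithm and adds a model-based variant. Other recent guarantees concern different methods, namely model-based AIL [6] and AIL with a regularized objective [7]. Our detailed comparison is with the proof in [1], and we know of no earlier simplification of it.

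**General Function Approximation in Reinforcement Learning.** The debiased squared Bellman error goes back to [8]. Its variance-versus-mean estimate, which we also use, is standard [9]. Uniform bounds on excess Bellman losses over triples of functions appear in offline RL [10]. Playing an optimism regularizer against the generalized eluder coefficient of [11] is the argument of [12], and we keep it unchanged. The fact that a known reward does not enter the regression noise is familiar from reward-free RL [13]. Chen et al. [14] study a similar objective with learned rewards, and their bounds use per-step covering numbers. Our saving of a factor $H$ likewise comes from covering one step at a time.

**Exponential-Moment Methods.** The supremum in Lemma 1 is an offset process in the spirit of [15]. Lemma 4 combines the usual proof of a Freedman-type inequality [16] with the convexity argument for averaging dependent exponential bounds [17]. These tools are not new. Our contribution is the reduction of the OPT-AIL guarantee to them.

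## 3 Preliminaries

**Markov Decision Process.** An episodic MDP has state space $\mathcal S$, action space $\mathcal A$, horizon $H$, initial state $s_1$, transition kernels $P_h$ and an unknown reward $r^{\mathrm{true}}$. We write $\mathbb E_\pi$ for expectation over a trajectory of the policy $\pi$. For any bounded $r=(r_1,\dots,r_H)$, let
$$V^\pi_r=\mathbb E_\pi\sum_{h=1}^H r_h(s_h,a_h),\qquad V^\pi=V^\pi_{r^{\mathrm{true}}}.$$
For a function $g$ on $\mathcal S\times\mathcal A$, put
$$\bar g(s)=\max_a g(s,a),\qquad (P_h\bar g)(s,a)=\mathbb E_{s'\sim P_h(\cdot|s,a)}\,\bar g(s'),\qquad \mathcal T^r_hg=r_h+P_h\bar g.$$
The optimal Q-value function under $r$ is given by $Q^{\star,r}_{H+1}=0$ and $Q^{\star,r}_h=\mathcal T^r_hQ^{\star,r}_{h+1}$. It satisfies $V^\pi_r\le\bar Q^{\star,r}_1(s_1)$ for every $\pi$. As in [1], maxima over actions are attained and measurability is taken for granted.

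**Imitation Learning.** The learner receives $N$ independent trajectories of an expert policy $\pi^{\mathrm E}$. We write $z^{\mathrm E,i}_h$ for the state-action pair at step $h$ of the $i$-th one. The aim is a policy $\pi$ with a small *imitation gap* $V^{\pi^{\mathrm E}}-V^\pi$.

**General Function Approximation.** The learner uses classes $\mathcal R=\prod_{h=1}^H\mathcal R_h$ and $\mathcal Q=\prod_{h=1}^H\mathcal Q_h$ of functions on $\mathcal S\times\mathcal A$. Members of $\mathcal R_h$ take values in $[0,1]$, and members of $\mathcal Q_h$ take values in $[0,H]$. We set $\mathcal Q_{H+1}=\{0\}$.

**Assumption 1 (Realizability of $\mathcal R$).** $r^{\mathrm{true}}\in\mathcal R$.

**Assumption 2 (Bellman completeness of $\mathcal Q$).** $\mathcal T^r_hg\in\mathcal Q_h$ for all $r\in\mathcal R$, $h\in[H]$ and $g\in\mathcal Q_{h+1}$.

Backward induction from $Q^{\star,r}_{H+1}=0$ gives $Q^{\star,r}\in\mathcal Q$ for all $r\in\mathcal R$. So this property, which is a separate assumption in [1], holds automatically.

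Let $\mathcal N_\rho(\mathcal G)$ be the least size of a subset of $\mathcal G$ that approximates every member of $\mathcal G$ within $\rho$ in supremum norm. Given a scale $\rho$ and a confidence level $\delta$, define
$$n_{\mathcal Q}=\max_h\mathcal N_\rho(\mathcal Q_h),\qquad n_{\mathcal R}=\max_h\mathcal N_\rho(\mathcal R_h),$$
$$L_{\mathcal Q}=\log\frac{3n_{\mathcal Q}}\delta,\qquad L_{\mathcal R}=\log\frac{3n_{\mathcal R}}\delta,\qquad L_0=\log\frac3\delta.$$
Taking projections and products of covers shows that $n_{\mathcal Q}\le\mathcal N_\rho(\mathcal Q)\le n_{\mathcal Q}^H$, and likewise for $\mathcal R$.

## 4 Optimization-based Adversarial Imitation Learning

Section 4.1 recalls OPT-AIL and states the key lemma and the theorem. Section 4.2 matches the theorem with the statement printed in [1].

### 4.1 Theoretical Analysis of OPT-AIL

The algorithm produces rewards $r^k$ and policies $\pi^k$, and returns the uniform mixture $\bar\pi$ of $\pi^1,\dots,\pi^K$. Put $w^k=r^{\mathrm{true}}-r^k$. Since values are linear in the reward,
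$$V^{\pi^{\mathrm E}}-V^{\bar\pi}=\underbrace{\frac1K\sum_{k=1}^K\big(V^{\pi^{\mathrm E}}_{w^k}-V^{\pi^k}_{w^k}\big)}_{\text{reward error}}+\underbrace{\frac1K\sum_{k=1}^K\big(V^{\pi^{\mathrm E}}_{r^k}-V^{\pi^k}_{r^k}\big)}_{\text{policy error}}.\tag{1}$$

> **Algorithm 1 (OPT-AIL [1]).** Start from any policy $\pi^0$. For $k=1,\dots,K$:
> 1. Collect a trajectory $\tau^{k-1}$ with $\pi^{k-1}$.
> 2. Choose $r^k\in\mathcal R$ by an online learner that has seen the losses $\mathcal L^0,\dots,\mathcal L^{k-1}$.
> 3. Choose $Q^k\in\mathcal Q$ minimizing $\mathrm{BE}^k(Q)-\lambda\bar Q_1(s_1)$ to within $\varepsilon^Q_{\mathrm{opt}}$.
> 4. Let $\pi^k$ be greedy for $Q^k$.
>
> Return $\bar\pi$.

**Reward Update.** Let $z^i_h=(s^i_h,a^i_h)$ be the pair at step $h$ of $\tau^i$. The losses are
$$\mathcal L^i(r)=\widehat V^i_r-\widehat V^{\mathrm E}_r,\qquad \widehat V^i_r=\sum_{h=1}^Hr_h(z^i_h),\qquad \widehat V^{\mathrm E}_r=\frac1N\sum_{j=1}^N\sum_{h=1}^Hr_h(z^{\mathrm E,j}_h).$$
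The online learner enters the guarantee only through its average regret
$$\varepsilon^r_{\mathrm{opt}}=\frac1K\sup_{r\in\mathcal R}\sum_{k=1}^K\big(\mathcal L^k(r^k)-\mathcal L^k(r)\big).$$
As in [1], this definition refers to one further trajectory $\tau^K$ of $\pi^K$.

**Policy Update.** The empirical Bellman error is
$$\mathrm{BE}^k(Q)=\sum_{h=1}^H\Big(\mathcal E^k_h(Q_h,Q_{h+1})-\inf_{f\in\mathcal Q_h}\mathcal E^k_h(f,Q_{h+1})\Big),$$
where
$$\mathcal E^k_h(f,g)=\sum_{i=0}^{k-1}\big(f(z^i_h)-r^k_h(z^i_h)-\bar g(s^i_{h+1})\big)^2.$$
To analyze it, define for functions $u,g$ on $\mathcal S\times\mathcal A$
$$\xi^i_h(g)=\bar g(s^i_{h+1})-(P_h\bar g)(z^i_h),\qquad X^i_h(u,g)=u(z^i_h)^2-2u(z^i_h)\,\xi^i_h(g).$$
With $\|u\|^2_{k,h}=\sum_{i=0}^{k-1}\mathbb E_{\pi^i}[u(s_h,a_h)^2]$, let
$$W_{k,h}=\sup_{f,f'\in\mathcal Q_h,\ g\in\mathcal Q_{h+1}}\Big\{\frac12\|f-f'\|_{k,h}^2-\sum_{i=0}^{k-1}X^i_h(f-f',g)\Big\}.\tag{2}$$
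No reward appears in this supremum. It nevertheless controls the Bellman errors under whichever reward the learner chooses.

**Lemma 1.** *Under Assumption 2, for every realization of the data, every $k\in[K]$ and every $Q\in\mathcal Q$,*
$$\mathrm{BE}^k(Q^{\star,r^k})-\mathrm{BE}^k(Q)\le\sum_{h=1}^H\Big(2W_{k,h}-\frac12\big\|Q_h-\mathcal T^{r^k}_hQ_{h+1}\big\|^2_{k,h}\Big).$$

**Theoretical Guarantee of OPT-AIL.** The negative term in Lemma 1 will cancel the squared Bellman errors in the structural assumption of [1].

**Assumption 3 (Generalized eluder coefficient [11, 1]).** For $\varepsilon'>0$, there is a least $d\ge0$, denoted $d_{\mathrm{GEC}}(\varepsilon')$, with the following property. For all $r^1,\dots,r^K\in\mathcal R$, all $Q^1,\dots,Q^K\in\mathcal Q$ with greedy policies $\pi^k$, and all $\mu>0$,
$$\sum_{k=1}^K\big(\bar Q^k_1(s_1)-V^{\pi^k}_{r^k}\big)\le\frac\mu2\sum_{k=1}^K\sum_{i=1}^{k-1}\sum_{h=1}^H\mathbb E_{\pi^i}\Big[\big(Q^k_h-\mathcal T^{r^k}_hQ^k_{h+1}\big)(s_h,a_h)^2\Big]+\frac d{2\mu}+\sqrt{dHK}+\varepsilon'HK.\tag{3}$$

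**Theorem 1.** *Suppose Assumptions 1–3 hold. Fix $\varepsilon,\delta\in(0,1]$ and a positive $d\ge d_{\mathrm{GEC}}(\varepsilon/(2H))$, and let $c=10^{-5}$. Run Algorithm 1 with either of the following choices.*

*(a) The choice of [1]. For any constant $c_1\ge1$, with $c_2=c/(3c_1^2)$ and $C=(5+\log(1/c_2))/c_2$, take*
$$\rho=\frac{c_2\varepsilon^2}{H^3d+H},\qquad \lambda=c_1\sqrt{\frac{KH^3\log\big(4KH\mathcal N_\rho(\mathcal Q)\mathcal N_\rho(\mathcal R)/\delta\big)+K^2H^3\rho}{d}},$$
$$K\ge C\,\frac{H^4d\,\iota+H^2L_0}{\varepsilon^2},\qquad\text{where }\ \iota=\log\frac{3H\max\{d,1\}\,n_{\mathcal Q}n_{\mathcal R}}{\delta\varepsilon}.$$

*(b) A sharper choice. Take*
$$\rho=\frac{c\,\varepsilon^2}{2(H^2d+H)},\qquad \lambda=\frac{\sqrt c\,K\varepsilon}d,\qquad K\ge\frac{2H^3d\,L_{\mathcal Q}+H^2L_0}{c\,\varepsilon^2}.$$

*In both cases, if $N\ge H^2L_{\mathcal R}/(c\,\varepsilon^2)$, then with probability at least $1-\delta$,*
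$$V^{\pi^{\mathrm E}}-V^{\bar\pi}\le\varepsilon+\varepsilon^r_{\mathrm{opt}}+\frac{\varepsilon^Q_{\mathrm{opt}}}\lambda.$$

Appendix A contains all proofs. We have not optimized the constants.

### 4.2 Relation to the Original Statement

Part (a) is Theorem 1 of [1] in the form that its proof establishes. The printed statement differs from that proof [1, Appendix B.2] in two parameters.

- **Covering scale.** The statement has $H^2d+H$ in the denominator of $\rho$. The proof uses $H^3d+H$ up to constants, as does part (a). Part (b) shows that the printed scale works with a different $\lambda$.
- **Eluder tolerance.** The statement has $d=d_{\mathrm{GEC}}(\varepsilon/H)$. The proof ends by replacing $\varepsilon$ with $\varepsilon/6$, which gives $d=d_{\mathrm{GEC}}(\varepsilon/(6H))$. Theorem 1 allows this value, because $d_{\mathrm{GEC}}$ is nonincreasing.

Neither correction can be avoided.

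**Proposition 1.** *Fix any $c_1,c_2>0$, let $\varepsilon=1/4$, and define $\lambda$ by the formula in part (a). Suppose that either*

*(i) $\rho=c_2\varepsilon^2/(H^2d+H)$ and $d=d_{\mathrm{GEC}}(\varepsilon')$ with $0<\varepsilon'\le\varepsilon/H$, or*

*(ii) $\rho=c_2\varepsilon^2/(H^3d+H)$ and $d=d_{\mathrm{GEC}}(\varepsilon/H)$.*

*Then for all large $H$ there is an instance satisfying Assumptions 1–3, with $0<d\le2$, $|\mathcal Q|=2$ and $|\mathcal R|=1$, on which Algorithm 1 with $\varepsilon^r_{\mathrm{opt}}=\varepsilon^Q_{\mathrm{opt}}=0$ has imitation gap greater than $\varepsilon$ for every $N$ and $K$.*

The factors $3$ and $\max\{d,1\}$ in our logarithms only keep them at least $1$. They cost nothing, since the explicit thresholds for $N$ and $K$ in [1, Appendix B.2] dominate ours up to a constant factor. For $d<1$, this follows from $x\log(1/x)\le1/e$ with $x=H^2d$.

## 5 Conclusions

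The guarantee for OPT-AIL follows from one deterministic inequality and one exponential-moment bound. Bellman completeness absorbs the learned reward into the Q-value class, so rewards need to be covered only when estimating the expert's value. The proof depends on completeness at exactly this point, and it would be interesting to find an equally short argument without that assumption.

## A Omitted Proof

Unless stated otherwise, $\mathcal F_i$ is the $\sigma$-field of everything determined before $\tau^i$ is collected, and $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$. In particular, the expert data, $r^i$ and $\pi^i$ are $\mathcal F_i$-measurable. Given $\mathcal F_i$, the trajectory $\tau^i$ is distributed as a trajectory of $\pi^i$.

### A.1 Proof of Lemma 1

Fix $h$ and abbreviate $\mathcal T=\mathcal T^{r^k}_h$. For $f\in\mathcal Q_h$ and $g\in\mathcal Q_{h+1}$,
$$f(z^i_h)-r^k_h(z^i_h)-\bar g(s^i_{h+1})=(f-\mathcal Tg)(z^i_h)-\xi^i_h(g).$$
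Square this identity and sum over $i<k$. Since $f'=\mathcal Tg$ belongs to $\mathcal Q_h$, definition (2) gives
$$\mathcal E^k_h(f,g)-\mathcal E^k_h(\mathcal Tg,g)=\sum_{i=0}^{k-1}X^i_h(f-\mathcal Tg,g)\ge\frac12\|f-\mathcal Tg\|^2_{k,h}-W_{k,h}.\tag{4}$$

First take $(f,g)=(Q_h,Q_{h+1})$. The function $\mathcal Tg$ is a candidate in the infimum defining $\mathrm{BE}^k$. Hence the $h$-th term of $\mathrm{BE}^k(Q)$ is at least $\frac12\|Q_h-\mathcal TQ_{h+1}\|^2_{k,h}-W_{k,h}$.

Next take $g=Q^{\star,r^k}_{h+1}$, so that $\mathcal Tg=Q^{\star,r^k}_h$, and let $f$ range over $\mathcal Q_h$. By (4), the $h$-th term of $\mathrm{BE}^k(Q^{\star,r^k})$ is at most $W_{k,h}$. Subtract the two bounds and sum over $h$. ∎

### A.2 Proof of Theorem 1

The following two lemmas bound the two terms of (1). They are proved in Appendices A.3 and A.4.

**Lemma 2 (Reward error).** *Let $\rho>0$, $N\ge L_{\mathcal R}$ and $K\ge L_0$. Under Assumption 1, with probability at least $1-2\delta/3$, the reward error is at most*
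$$\varepsilon^r_{\mathrm{opt}}+2H\sqrt{L_{\mathcal R}/N}+2H\rho+2H\sqrt{L_0/K}.$$

**Lemma 3 (Policy error).** *Let $\lambda,\rho,\varepsilon'>0$ and $d\ge d_{\mathrm{GEC}}(\varepsilon')$. Under Assumptions 2 and 3, with probability at least $1-\delta/3$, the policy error is at most*
$$\frac{108H^3L_{\mathcal Q}+28KH^2\rho+\varepsilon^Q_{\mathrm{opt}}}\lambda+\frac{\lambda d}{2K}+\sqrt{\frac{dH}K}+\varepsilon'H.$$

It remains to substitute the parameters. Put $B=\lambda^2d/K$. We claim that both choices satisfy
$$H^3L_{\mathcal Q}+KH^2\rho\le B\le cK\varepsilon^2/d.\tag{5}$$
In (b), the right inequality is an equality, and each term on the left is at most $B/2$.

In (a), the left inequality follows from $c_1\ge1$ and $\mathcal N_\rho(\mathcal Q)\ge n_{\mathcal Q}$. For the right one, use $\mathcal N_\rho(\mathcal Q)\mathcal N_\rho(\mathcal R)\le(n_{\mathcal Q}n_{\mathcal R})^H$ and $\log K\le K/x+\log x$ with $x=H^4d/(c_2\varepsilon^2)$. This gives
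$$\frac{dB}{c_1^2K}\le c_2\varepsilon^2+\frac{H^4d}K\log\frac{4H^5d\,n_{\mathcal Q}n_{\mathcal R}}{c_2\delta\varepsilon^2}+H^3d\rho\le3c_2\varepsilon^2,$$
because the logarithm is at most $(5+\log(1/c_2))\iota=c_2C\iota$. This proves (5).

By (5), we have $H\le B$ and $B/\lambda=\lambda d/K=\sqrt{dB/K}\le\sqrt c\,\varepsilon$. Lemma 3 with $\varepsilon'=\varepsilon/(2H)$ therefore bounds the policy error by
$$110\sqrt c\,\varepsilon+\varepsilon/2+\varepsilon^Q_{\mathrm{opt}}/\lambda.$$
Both choices also satisfy $H\rho\le c\,\varepsilon$ and $K\ge H^2L_0/(c\,\varepsilon^2)$. So Lemma 2 bounds the reward error by $\varepsilon^r_{\mathrm{opt}}+(4\sqrt c+2c)\varepsilon$. The two bounds hold together with probability at least $1-\delta$. Since $114\sqrt c+2c<1/2$, the theorem follows from (1). ∎

### A.3 Proof of Lemma 2

Adding and subtracting the empirical values, the reward error equals
$$\frac1K\sum_{k=1}^K\big(\mathcal L^k(r^k)-\mathcal L^k(r^{\mathrm{true}})\big)+\frac1K\sum_{k=1}^K\big(V^{\pi^{\mathrm E}}_{w^k}-\widehat V^{\mathrm E}_{w^k}\big)+\frac1K\sum_{k=1}^K\big(\widehat V^k_{w^k}-V^{\pi^k}_{w^k}\big).$$
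The first term is at most $\varepsilon^r_{\mathrm{opt}}$ by Assumption 1.

Let $\mathcal C_h$ be a minimal $\rho$-cover of the class $r^{\mathrm{true}}_h-\mathcal R_h$. It has at most $n_{\mathcal R}$ members, each bounded by $1$ in absolute value. The second term is at most
$$2H\rho+\sum_{h=1}^H\max_{w\in\mathcal C_h}\Big(\mathbb E_{\pi^{\mathrm E}}[w(s_h,a_h)]-\frac1N\sum_{i=1}^Nw(z^{\mathrm E,i}_h)\Big).$$
Apply Lemma 4 (Appendix A.6) to the sequences $X_i=w(z^{\mathrm E,i}_h)$, in the filtration that reveals the expert trajectories one at a time. Take $m=H$, $n=n_{\mathcal R}$ and $\eta=\sqrt{L_{\mathcal R}/N}\le1$. With probability at least $1-\delta/3$, the sum over $h$ is at most $H(\eta+L_{\mathcal R}/(\eta N))=2H\sqrt{L_{\mathcal R}/N}$.

For the third term, let $X_k=-\widehat V^k_{w^k}/H$. Then $|X_k|\le1$ and $\mathbb E_kX_k=-V^{\pi^k}_{w^k}/H$. Apply Lemma 4 with $m=n=1$ and $\eta=\sqrt{L_0/K}\le1$. With probability at least $1-\delta/3$, the third term is at most $H(\eta+L_0/(\eta K))=2H\sqrt{L_0/K}$. ∎

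### A.4 Proof of Lemma 3

Since $Q^{\star,r^k}\in\mathcal Q$, step 3 of the algorithm gives
$$V^{\pi^{\mathrm E}}_{r^k}\le\bar Q^{\star,r^k}_1(s_1)\le\bar Q^k_1(s_1)+\frac{\mathrm{BE}^k(Q^{\star,r^k})-\mathrm{BE}^k(Q^k)+\varepsilon^Q_{\mathrm{opt}}}\lambda.$$
Apply Lemma 1, sum over $k$, and add (3) with $\mu=1/\lambda$. The squared Bellman errors with $i\ge1$ cancel. Those with $i=0$ carry a negative sign and can be dropped. Hence
$$\text{policy error}\le\frac2{\lambda K}\sum_{k,h}W_{k,h}+\frac{\varepsilon^Q_{\mathrm{opt}}}\lambda+\frac{\lambda d}{2K}+\sqrt{\frac{dH}K}+\varepsilon'H.\tag{6}$$

We now bound the average of the $W_{k,h}$. Fix $h$ and a triple $(f,f',g)$ as in (2). Write $u_i=(f-f')(z^i_h)$ and $\xi_i=\xi^i_h(g)$, and let
$$X_i=X^i_h(f-f',g)=u_i(u_i-2\xi_i).$$
We have $|u_i|,|\xi_i|\le H$, and $\xi_i$ has mean zero given $\mathcal F_i$ and $z^i_h$. Therefore
$$|X_i|\le3H^2,\qquad \mathbb E_iX_i=\mathbb E_iu_i^2,\qquad \mathbb E_iX_i^2\le9H^2\,\mathbb E_iu_i^2.$$
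With $\eta=1/(18H^2)$, the expression inside the supremum (2) is
$$\sum_{i<k}\Big(\frac12\mathbb E_iu_i^2-X_i\Big)\le\sum_{i<k}\big(\mathbb E_iX_i-X_i-\eta\,\mathbb E_iX_i^2\big).\tag{7}$$

Replacing $f,f',g$ by their nearest points in fixed minimal $\rho$-covers changes each of $u_i$ and $\xi_i$ by at most $2\rho$. It thus changes each of $u_i^2$ and $u_i\xi_i$ by at most $4H\rho$, and the left side of (7) by at most $(\frac12+1+2)\cdot4H\rho K=14KH\rho$.

Consequently, $W_{k,h}-14KH\rho$ is at most the maximum of the right side of (7) over at most $n_{\mathcal Q}^3$ fixed triples. Apply Lemma 4 with $m=KH$ and $n=n_{\mathcal Q}^3$. With probability at least $1-\delta/3$,
$$\frac1{KH}\sum_{k,h}W_{k,h}\le18H^2\log\frac{3n_{\mathcal Q}^3}\delta+14KH\rho\le54H^2L_{\mathcal Q}+14KH\rho.$$
Substituting this into (6) proves the lemma. ∎

### A.5 Proof of Proposition 1

This proposition is not used in the proof of Theorem 1.

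Take one state and two actions, and write functions as pairs of values. For $\varepsilon<b<t\le1$, let
$$\mathcal R_1=\{(b,0)\},\qquad \mathcal Q_1=\{(b,0),(b,t)\},\qquad \mathcal R_h=\mathcal Q_h=\{0\}\quad(h\ge2).$$
The expert plays the first action. Assumptions 1 and 2 hold, and $\varepsilon^r_{\mathrm{opt}}=0$.

Call $(b,t)$ *bad*. Its greedy policy has imitation gap $b>\varepsilon$. In step 3, the bad function has objective at most $K-\lambda t$, while the other function has objective $-\lambda b$. So exact minimization always selects the bad function if
$$(t-b)\,\lambda/K>1.\tag{8}$$

For a sequence with $n$ bad terms, minimizing over $\mu$ turns (3) into
$$nt\le t\sqrt{dn(n-1)/2}+\sqrt{dHK}+\varepsilon'HK.$$
Let $\varepsilon'H\le\varepsilon$. The inequality fails for $d=0$ and $n=K$, and it is trivial for $n=0$. For $d=2(1-\varepsilon'H/t)^2$ and $n\ge1$ it holds, since the three terms on the right are at least $(n-1)(t-\varepsilon'H)$, $t-\varepsilon'H$ and $n\varepsilon'H$ respectively. Thus
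$$0<d_{\mathrm{GEC}}(\varepsilon')\le2(1-\varepsilon'H/t)^2\le2.$$
The formula for $\lambda$ also gives $\lambda/K\ge c_1\sqrt{H^3\rho/d}$.

In case (i), take $b=1/2$ and $t=1$. Then $\rho\ge c_2\varepsilon^2/(3H^2)$, so $\lambda/K\ge c_1\varepsilon\sqrt{c_2H/6}$.

In case (ii), take $b=\varepsilon(1+\frac1{4H})$ and $t=\varepsilon(1+\frac1{2H})$. Then $d\le1/(2H^2)$ and $\rho\ge c_2\varepsilon^2/(2H)$, so $(t-b)\lambda/K\ge c_1\sqrt{c_2}\,\varepsilon^2H/4$.

In both cases (8) holds for all large $H$, whatever $N$ and $K$ are. ∎

### A.6 Technical Lemma

**Lemma 4.** *Let $(\mathcal F_i)$ be any filtration, with conditional expectations $\mathbb E_i$, and let $\eta>0$. Call a finite sequence $(X_i)$ admissible if each $X_i$ is $\mathcal F_{i+1}$-measurable and $|X_i|\le1/\eta$. Suppose that each of $Y_1,\dots,Y_m$ is the maximum of*
$$S(X)=\sum_i\big(\mathbb E_iX_i-X_i-\eta\,\mathbb E_iX_i^2\big)$$
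*over its own fixed collection of at most $n$ admissible sequences. Then for any $\delta'\in(0,1]$, with probability at least $1-\delta'$,*
$$\frac1m\sum_{j=1}^mY_j\le\frac{\log(n/\delta')}\eta.$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_ie^{-\eta X_i}\le1-\eta\,\mathbb E_iX_i+\eta^2\,\mathbb E_iX_i^2\le\exp\big(-\eta\,\mathbb E_iX_i+\eta^2\,\mathbb E_iX_i^2\big).$$
The tower property gives $\mathbb Ee^{\eta S(X)}\le1$. Bounding a maximum by a sum gives $\mathbb Ee^{\eta Y_j}\le n$. By convexity of the exponential,
$$\mathbb E\exp\Big(\frac\eta m\sum_{j=1}^mY_j\Big)\le\frac1m\sum_{j=1}^m\mathbb Ee^{\eta Y_j}\le n.$$
Markov's inequality finishes the proof. ∎
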